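\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Uset}{\mathbb{U}}
\newcommand{\Jset}{\mathbb{J}}
\newcommand{\zl}{\underline{\zeta}}
\newcommand{\zu}{\overline{\zeta}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\target}{s_{\mathrm{target}}}
\newcommand{\vnorm}[1]{\left\|#1\right\|}

\begin{document}

\title{\Large How Often Must the Dose Change?\\
Minimum-Time Intervention in Network RNA Velocity Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small\noindent
Network RNA velocity models pose drug intervention as the problem of driving a target gene to a prescribed level in minimum time. We ask how many dose changes this can require. For one target gene, and a drug that cannot suppress activation completely, we prove a dichotomy that covers all signed regulatory networks. If all pathways from the drug to the target have the same sign, a constant dose is optimal, also in spatially-coupled populations. Otherwise, for every $N$, there is an open set of parameters and reachable target levels for which no schedule with $N$ constant pieces reaches the target at all. For networks containing a specified incoherent feedforward loop below the only gene that the drug affects directly, we prove more. On an open set of parameters and targets, every time-optimal schedule switches infinitely often and then follows a singular arc.
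\end{abstract}

\section{Introduction and Problem Formulation}

RNA velocity models describe a gene by its unspliced RNA level $u(t)$ and its spliced RNA level $s(t)$~\cite{lamanno}. Hou, Raginsky, Pandey and Milenkovic~\cite{hou} coupled these two-stage dynamics through a gene regulatory network (GRN) and introduced a drug that scales the activating effect of one gene $q$. For a single cell with $n_g$ genes, their model is
\begin{align}
\begin{gathered}
\frac{\dd u^g}{\dd t}=\alpha^gR_g(z,s)-\beta^gu^g,\qquad
\frac{\dd s^g}{\dd t}=\beta^gu^g-\gamma^gs^g,\\
R_g(z,s):=\frac{1+\sum_{p\ne q}W^+_{gp}s^p+zW^+_{gq}s^q}{1+\sum_pW^-_{gp}s^p}.
\end{gathered}
\label{eq.model}
\end{align}
Here $\alpha^g,\beta^g,\gamma^g>0$ are the transcription, splicing and degradation rates. The weights are nonnegative and satisfy $W^+_{gp}W^-_{gp}=0$, and we have absorbed the constant $\kappa>0$ of~\cite{hou} into them. A \emph{schedule} is a measurable function $z(t)$ with values in $\Uset=[\zl,\zu]$, and we call its value the dose. We assume that $0\le\zl<\zu$ and that $\Uset$ contains the value $z=1$, which means no treatment. Given a target gene $r$ and an initial state, the intervention problem is
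\begin{align}
\min_z\ T\quad\text{subject to \eqref{eq.model} and}\quad s^r(T)=\target.
\label{eq.problem}
\end{align}

In~\cite{hou}, the maximum principle is used to derive a bang-bang rule, which leaves the dose undecided where the switching function vanishes. In every optimal control experiment reported there, the computed optimum is the constant schedule $z\equiv0$. This suggests a question. \emph{Which network topologies force a constant dose to be optimal, and how many dose changes can the other topologies require?}

One might expect the number of changes to be bounded in terms of the size of the network. We show that, for $\zl>0$, a bound that is valid for all parameters exists only when no change is ever needed (Theorem~\ref{thm.dichotomy}). This applies even to networks without feedback. We then give a class of networks in which, for an open set of parameters and targets, the undecided case occurs on a whole interval and is preceded by infinitely many switches (Theorem~\ref{thm.chatter}).

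The easy half of the dichotomy comes from the theory of monotone control systems of Angeli and Sontag~\cite{angeli}; see~\cite{sontag} for a formulation in terms of directed paths. Sootla, Mauroy and Ernst~\cite{sootla} used monotonicity to prove optimality of constant controls. Our contribution is the converse. The closest structural result that we know is due to Yu and Sontag~\cite{yu}: a stable nonmonotone steady-state response requires an incoherent feedforward loop, or both positive and negative feedback. That result concerns constant inputs. For time-varying inputs, classical linear theory~\cite{pontryagin} bounds the number of switches when the spectrum is real, and shows that an oscillator can need arbitrarily many. Our treatment of negative feedback builds on the latter observation. Feedforward networks have real spectra, so there the obstruction must come from the nonlinearity of $R_g$.

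An accumulation of switches in finite time is called chattering and was discovered by Fuller~\cite{fuller}. Kupka~\cite{kupka} showed that chattering extremals persist under perturbation. Zelikin and Borisov~\cite{zelikin} developed a theory of local optimal syntheses with chattering; see~\cite{robin} for a recent application. Ledzewicz and Sch\"attler~\cite{ledzewicz} observed that an added linear pharmacokinetic stage raises the order of a singular arc from one to two, which leads to chattering. Splicing plays the same role here. Theorem~\ref{thm.chatter} concerns all globally optimal schedules from the untreated equilibrium, in networks of any size, and its proof does not construct a synthesis.

The paper is organized as follows. Section~\ref{sec:GRN} treats a single cell, and Section~\ref{sec:spatial} treats spatially-coupled populations. Section~\ref{sec:examples} gives two examples. Background on costates and all proofs are in the Supplementary Information (SI).

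\section{Dose Changes in GRN-Driven RNA Velocity Models}
\label{sec:GRN}

A \emph{network} is a signed directed graph on the genes, together with a choice of $q$ and $r$. It has a positive edge $p\to g$ when $W^+_{gp}>0$ and a negative edge $p\dashv g$ when $W^-_{gp}>0$. Self-loops are allowed. A \emph{parameter vector} assigns positive rates to all genes and positive weights to all edges.

A walk may repeat vertices, while a path may not. The sign of a walk is the product of the signs of its edges. A \emph{pathway} is a walk from $q$ to $r$ whose first edge is an activation. We assume that a pathway exists, since otherwise the drug has no effect on $s^r$. The network is \emph{coherent} if all pathways have the same sign, and \emph{incoherent} otherwise.

An \emph{$N$-step schedule} is piecewise constant with at most $N$ pieces. The pieces may have any durations and any values in $\Uset$.

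\subsection{A Dichotomy.}

\begin{theorem}\label{thm.dichotomy}
Suppose that $\zl>0$.
\begin{enumerate}
\item[(a)] If the network is coherent, then for every parameter vector, nonnegative initial state and reachable target, one of the schedules $z\equiv\zl$ and $z\equiv\zu$ is time-optimal.
\item[(b)] If the network is incoherent, then for every $N$ there is a nonempty open set of pairs (parameter vector, target) with the following properties. The untreated system has a unique nonnegative equilibrium, the target is reachable from this equilibrium, and no $N$-step schedule reaches it.
\item[(c)] If, in addition to incoherence, some pathway contains a negative cycle or $r$ lies on no cycle, then one parameter vector serves for all $N$ in (b), with a target that depends on $N$.
\end{enumerate}
For $\zl=0$, part (a) remains true. So does part (b), provided that $r\ne q$ and there are two pathways of opposite signs in which no edge after the first is an activation by $q$.
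\end{theorem}

Part (b) concerns reachability, so a longer treatment cannot compensate for a limited number of dose changes. Some extra hypothesis is needed when $\zl=0$, as Proposition~\ref{prop.one} shows.

The proof examines schedules that produce an extreme value of $s^r$ after an infinitely long treatment. A schedule with finitely many pieces is constant in the remote past. With negative feedback, we choose the parameters so that the switching function keeps oscillating there. With two paths of opposite signs, we balance their gains so that the switching function has the wrong sign at both extreme doses and does not vanish identically at any intermediate dose.

\subsection{Singular Arcs and Chattering.}

Two paths with the same endpoints form a \emph{fork} if they coincide up to a vertex $v$, are disjoint until they meet at a vertex $w$, and coincide from $w$ on. We say that the fork splits at $v$ and merges at $w$. When the paths have opposite signs, the fork contains an incoherent feedforward loop.

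\begin{theorem}\label{thm.chatter}
Let $\zl\ge0$, and suppose that $q$ activates exactly one gene $a$, possibly $a=q$. Suppose that two paths of opposite signs from $a$ to $r$ form a fork that splits at $a$ and merges at $w$, and that one of them begins with a repression $a\dashv b$, where $b\notin\{q,w\}$.

Then there is a nonempty open set of pairs (parameter vector, target) for which the untreated system has a unique nonnegative equilibrium and Problem~\eqref{eq.problem}, started there, has a solution. Moreover, for every time-optimal schedule there are times $0<t_1<t_2<T$ such that, up to null sets,
\begin{enumerate}
\item[(i)] every left neighborhood of $t_1$ contains an open interval on which $z=\zl$ and an open interval on which $z=\zu$;
\item[(ii)] $\zl<z(t)<\zu$ for $t_1<t<t_2$.
\end{enumerate}
\end{theorem}

The rest of the network is arbitrary. Three genes suffice, as the network $q\to q$, $q\dashv r$, $q\dashv b\dashv r$ shows. In this example the drug acts on a self-activating gene, as in~\cite{hou}.

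The two paths compete, so an intermediate level of $s^a$ is the most useful one. Because of splicing, the dose acts on $s^a$ through two integrations, and the costate equations add two more. Up to lower-order terms, the switching function $\psi$ then satisfies $\psi\psi''''\le-\text{const}\cdot|\psi|$. We show that this inequality forces a small $\psi$ to vanish exactly on an interval, and to oscillate as it approaches that interval.

\section{Spatially-Coupled GRN-Driven RNA Velocity Models}
\label{sec:spatial}

The population model of~\cite{hou} has $n_c$ cells with a common GRN and cell-dependent rates:
\begin{align}
\begin{aligned}
\frac{\dd u_i^g}{\dd t}&=\alpha_i^gR_g(\delta_iz+1-\delta_i,\,s_i)-\beta_i^gu_i^g,\\
\frac{\dd s_i^g}{\dd t}&=\beta_i^gu_i^g-\gamma_i^gs_i^g+c\sum_{j=1}^{n_c}A_{ij}(s_j^g-s_i^g).
\end{aligned}
\label{eq.spatial}
\end{align}
Here $c\ge0$, $A_{ij}\ge0$, and $\delta_i\in\{0,1\}$ indicates whether the drug reaches cell $i$. The comparison argument of~\cite{angeli} applies to this model as well.

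\begin{theorem}\label{thm.spatial}
Suppose that all pathways have sign $\sigma$, and fix the parameters and a nonnegative initial state of~\eqref{eq.spatial}. If two schedules satisfy $z\le\tilde z$, then $\sigma s_j^r(t)\le\sigma\tilde s_j^r(t)$ for all cells $j$ and all $t\ge0$. Hence, for any set $\Jset$ of cells, $z\equiv\zl$ reaches every reachable set $\{\sigma s_j^r\le y_j,\ j\in\Jset\}$ in minimum time. The same holds for $z\equiv\zu$ with the inequalities defining the set reversed.
\end{theorem}

Thus, in a coherent network, the optimal schedule for these threshold targets does not depend on the rates, the cellular network, or which cells are treated. Conversely, suppose that all cells are treated and have the same rates and initial state. Then the coupling term vanishes and each cell follows~\eqref{eq.model}. The examples of Theorems~\ref{thm.dichotomy}(b) and~\ref{thm.chatter} therefore occur on every cellular network and at every coupling strength.

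\section{Examples}
\label{sec:examples}

\subsection{The Benefit of Pulsing.}

The proof of Theorem~\ref{thm.dichotomy}(b) uses small weights, so the range of targets lost by $N$-step schedules may be narrow. The next example shows that the loss can also be arbitrarily large.

\begin{proposition}\label{prop.gap}
Consider the network $q\to r$, $q\to a\dashv r$ with $\Uset=[0,1]$. For every $N$ and $K>1$ there is a parameter vector whose untreated equilibrium has $s^r=1$ and for which the following holds. Starting from this equilibrium, every $N$-step schedule satisfies $|s^r(t)-1|\le1/K$ for all $t$, while a periodic on-off schedule reaches $s^r=K$.
\end{proposition}

Incoherent feedforward loops are known to respond preferentially to periodic inputs~\cite{cournac}. In this example, the effect is due to splicing. With $x=(1+s^a)/2$ and $\ell=\log x$, the normalized transcription rate of $r$ in the proof is
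\[
\frac{\ddot x+2\dot x+x}{x}=1+2\dot\ell+\ddot\ell+\dot\ell^{\,2}.
\]
Persistent fluctuations raise its time average through the last term. If gene $a$ had only one stage, the rate would be $1+\dot\ell$, whose long-run average is $1$ under every schedule.

\subsection{Complete Suppression.}

When $\zl=0$, the drug can cut a feedback loop. A third behavior then becomes possible.

\begin{proposition}\label{prop.one}
Consider the incoherent two-gene network $q\to r\dashv q$ with $\zl=0$. For every parameter vector, nonnegative initial state and reachable target, there is a time-optimal schedule with at most one switch.
\end{proposition}

By Theorem~\ref{thm.dichotomy}, the same network admits no bound on the number of switches for any $\zl>0$.

\section{Conclusion}

For one target gene and $\zl>0$, the signs of the pathways decide whether the number of dose changes can be bounded independently of the parameters and the target. When it can, a constant dose is optimal. For the networks of Theorem~\ref{thm.chatter}, optimal schedules can contain both infinitely many switches and intermediate doses. The negative results hold on parameter sets that we construct, and we have not determined how common these are among measured rates. A full classification for $\zl=0$, and a characterization of all networks that admit chattering, remain open.

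\newpage
\appendix
\centerline{\textbf{Supplementary Information}}

\section{Costates and walks}

Write $n=n_g$ and
\[
f_g:=\frac{\alpha^g}{\gamma^g}R_g,\qquad L_g(\mu):=\Big(1+\frac{\mu}{\beta^g}\Big)\Big(1+\frac{\mu}{\gamma^g}\Big).
\]
Eliminating $u^g$ from~\eqref{eq.model} gives $L_g(\dd/\dd t)s^g=f_g$. Let $k_g$ be the probability density on $[0,\infty)$ with Laplace transform $1/L_g$.

\paragraph{Existence.}
Solutions stay nonnegative, and the vector field grows at most linearly on the nonnegative orthant. The dynamics are affine in $z$, and $\Uset$ is compact and convex. By Filippov's compactness theorem~\cite{vinter}, the trajectories from a fixed state on a bounded time interval form a compact set in the uniform norm. Hence the extrema of $s^r(T)$ are attained, and every reachable target has a time-optimal schedule. If $\target<s^r(0)$, such a schedule minimizes $s^r(T)$ at the optimal time $T$, since a schedule with a smaller value would cross the target earlier. If $\target>s^r(0)$, it maximizes $s^r(T)$.

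\paragraph{The extended graph.}
Add a vertex $0$ carrying the value $s^0:=zs^q$. Replace each activation $q\to g$ by a positive edge $(0,g)$ of the same weight, and add an unweighted positive edge $(q,0)$. Call the resulting graph $\mathcal G$. Pathways correspond, with their signs, to walks from $0$ to $r$ in $\mathcal G$.

Regard $f_h$ as a function of $s^0,\dots,s^n$. For a weighted edge $e=(g,h)$, put $J_e:=\partial f_h/\partial s^g$, which has the sign of $e$. Put $J_{(q,0)}:=z$, $L_0:=1$ and $k_0:=\Delta$, where $\Delta$ is the unit mass at the origin.

\paragraph{Costates.}
When using costates, we write all functions in terms of the remaining time $\tau=T-t$, and primes denote $\dd/\dd\tau$. The costate equations for the terminal value of $s^r$, in integrated form, are
\begin{align}
\lambda_g=k_g*\Big(\mathbf 1_{g=r}\,\Delta+\sum_{e=(g,h)}J_e\lambda_h\Big),\qquad g=0,\dots,n.
\label{eq.costate}
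\end{align}
For a gene $g$, the function $\lambda_g$ is $\gamma^g$ times the costate of $u^g$. The derivative of the terminal value of $s^r$ in a direction $\delta z$ is $\int_0^Ts^q\lambda_0\,\delta z\,\dd\tau$. Since $s^q>0$ at positive times, a minimizer satisfies, almost everywhere,
\begin{align}
z=\zl\ \text{ where }\lambda_0>0,\qquad z=\zu\ \text{ where }\lambda_0<0.
\label{eq.PMP}
\end{align}
For a maximizer, the two doses are exchanged.

For a walk $\pi=(g_0,\dots,g_l)$ with edges $e_1,\dots,e_l$, define
\[
\mathcal T_\pi\xi:=J_{e_1}\,k_{g_1}*\big(J_{e_2}\cdots k_{g_{l-1}}*(J_{e_l}\xi)\big).
\]
Fix a gene $m$. Let $\mathcal P_m$ be the set of walks from $m$ to $r$ that do not return to $m$. Let $\mathcal R_m$ be the set of walks from $m$ that end at their first return to $m$. Repeated substitution in~\eqref{eq.costate} gives
\begin{align}
\lambda_m=k_m*\chi,\qquad
\chi=\sum_{\pi\in\mathcal P_m}\mathcal T_\pi k_r+\sum_{\pi\in\mathcal R_m}\mathcal T_\pi\lambda_m,
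\label{eq.walks}
\end{align}
where the first sum is read as $\Delta$ if $m=r$. Whenever we use this Neumann series, small weights make it converge geometrically. When the $J_e$ are constant, we also write
\[
G_\pi(\mu):=\frac{J_{e_1}\cdots J_{e_l}}{L_{g_1}(\mu)\cdots L_{g_{l-1}}(\mu)}.
\]

\section{Omitted proofs}

\subsection{Proof of Theorem~\ref{thm.dichotomy}}

Part (a) follows from Theorem~\ref{thm.spatial} with one cell and the intermediate value theorem. For the other parts, we first pass to infinitely long treatments.

Call the parameters \emph{weak} if all ratios $\alpha^g/\gamma^g$ lie in $(1/2,3/2)$ and all weights lie in $[0,w_0)$. Zero weights are allowed here. We fix $w_0$ so small that each $f_g$ maps $\Uset\times[0,2]^n$ into $[0,2]$, with all partial derivatives at most $1/(2n)$ in absolute value. An equilibrium for a constant dose satisfies $\vnorm s_\infty\le\frac32(1+n\zu w_0\vnorm s_\infty)$, so we may also assume that it lies in $[0,2]^n$. By contraction, each constant dose then has a unique equilibrium.

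A \emph{history} is a measurable map $z:[0,\infty)\to\Uset$, where $z(\tau)$ is the dose $\tau$ time units before the end of treatment. A \emph{step history} has finitely many constant pieces. The equations
\begin{align}
s^g(\tau)=\int_0^\infty k_g(t)\,f_g\big(z(\tau+t),s(\tau+t)\big)\,\dd t
\label{eq.history}
\end{align}
have a unique solution with values in $[0,2]^n$, because the right-hand side is a $\frac12$-contraction in the uniform norm. Put $Y(z):=s^r|_{\tau=0}$.

If $z=z_0$ on $(\tau_0,\infty)$, then $s$ equals the equilibrium for $z_0$ there. In particular, histories equal to $1$ on $(T,\infty)$ represent treatments of duration $T$ from the untreated equilibrium. By considering variations with bounded support, we see that a minimizer of $Y$ satisfies~\eqref{eq.PMP} on $[0,\infty)$.

\begin{lemma}\label{lem.reduce}
Suppose that, at some weak parameters, no step history minimizes $Y$, or no step history maximizes $Y$. Then for every $N$ there are a neighborhood of these parameters and an open interval of targets such that, throughout the neighborhood, each of these targets is reachable from the untreated equilibrium, but not by an $N$-step schedule.
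\end{lemma}

\begin{proof}
We treat minimization. The kernel $\bar k:=\frac1{2n}\sum_{g=1}^nk_g$ has mass $1/2$. Subtracting~\eqref{eq.history} for two histories, summing over $g$, and iterating gives
\[
|Y(z)-Y(\tilde z)|\le\int_0^\infty\Big(\sum_{i\ge1}\bar k^{*i}\Big)|z-\tilde z|\,\dd\tau .
\]
Thus $Y$ is continuous under almost everywhere convergence. Histories with at most $N+1$ pieces are sequentially compact for this convergence, since breakpoints may be allowed to escape to infinity. Hence $Y$ attains a minimum $Y_N$ on them. By hypothesis, some history $\hat z$ has $Y(\hat z)<Y_N$. By continuity, we may take $\hat z=1$ for large $\tau$.

The untreated level is $Y(1)\ge Y_N$, so the treatment $\hat z$ crosses every target in $(Y(\hat z),Y_N)$. No $N$-step schedule reaches such a target. Finally, $k_g$ depends continuously on the parameters in $L^1$, and $f_g$ does so in the uniform norm. By contraction, $Y(z)$ is continuous in the parameters, uniformly in $z$. Therefore a compact subinterval of $(Y(\hat z),Y_N)$ stays inside this interval for all nearby parameters.
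\end{proof}

Let $\mathcal H=\mathcal G$ if $\zl>0$. If $\zl=0$, let $\mathcal H$ be $\mathcal G$ without the edge $(q,0)$. By hypothesis, $\mathcal H$ has walks of both signs from $0$ to $r$.

\begin{lemma}\label{lem.graph}
Either $\mathcal H$ has a negative cycle that lies on a walk from $0$ to $r$, or $r\ne q$ and two paths of opposite signs from $0$ to $r$ form a fork.
\end{lemma}

\begin{proof}
Suppose that the first alternative fails. Then every closed walk through a vertex on a walk from $0$ to $r$ is positive, since it decomposes into positive cycles.

Take a path $P$ from $0$ to $r$, and let $\sigma(g)$ be the sign of its segment from $0$ to $g$. Take a walk from $0$ to $r$ of the opposite sign, and cut it at all its visits to $P$. Some piece, from $v$ to $w$, has sign $-\sigma(v)\sigma(w)$. The vertex $w$ comes strictly after $v$ on $P$, since otherwise this piece and the segment of $P$ from $w$ to $v$ would form a negative closed walk. Deleting closed subwalks turns the piece into a path of the same sign, which gives the fork.

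If $\zl>0$ and $r=q$, the negative path and the edge $(q,0)$ would form a negative cycle. If $\zl=0$, then $r\ne q$ by hypothesis.
\end{proof}

We now verify the hypothesis of Lemma~\ref{lem.reduce} in each case. Throughout, $z$ is a step history equal to $z_0$ on $(\tau_0,\infty)$. Asymptotic notation in $\epsilon$ refers to $\epsilon\to0$ and is uniform in $z$.

\paragraph{Case 1: a negative cycle $\mathcal C$.}
Choose a gene $m$ on $\mathcal C$. Set its three rates equal to $1$ and all other rates equal to $3$. Give each weighted edge $e$ the weight $\epsilon^{\ell_e}$, where the lengths $\ell_e>0$ are linearly independent over $\mathbb Q$. The edge $(q,0)$ has length zero. We require $\mathcal C$ to be shorter than every weighted edge outside it. If $\zl=0$, so that $\mathcal C$ avoids $0$, we also require each edge leaving $0$ to be longer than the total length of the edges not leaving $0$.

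With these choices, $\mathcal C$ is the unique shortest walk in $\mathcal R_m$. There is a unique shortest walk $P$ from $m$ to $r$, trivial if $m=r$, and a unique shortest walk $Q$ from $0$ to $m$. If $\zl=0$, none of $\mathcal C,P,Q$ uses $(q,0)$.

Weighted edges satisfy $J_e=\operatorname{sign}(e)\,\epsilon^{\ell_e}(1+o(1))$. At most $(n+1)^l$ walks with $l$ edges start at a given vertex, and each has length at least $\lfloor l/2\rfloor\min_e\ell_e$, with the minimum taken over weighted edges. Thus, in each sum over walks below, all terms other than the shortest walk are together of lower order than that term.

\emph{Step 1: the costates decay slowly.}
Put $\vnorm\xi:=\int_0^\infty e^{2\tau}|\xi|$, with $\vnorm\Delta=1$. This norm is submultiplicative under convolution, and $\vnorm{k_g}\le9$ for $g\ne m$. We claim that some $\vnorm{\lambda_g}$ is infinite.

Suppose not. Then $\vnorm\chi<\infty$ in~\eqref{eq.walks}. Since $k_m(\tau)=\tau e^{-\tau}$,
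\[
e^\tau\lambda_m(\tau)=\tau\int_0^\infty e^t\chi-\int_0^\infty te^t\chi+\int_\tau^\infty(t-\tau)e^t\chi .
\]
The last term tends to zero as $\tau\to\infty$, so finiteness of $\vnorm{\lambda_m}$ forces the first two integrals to vanish. Fubini's theorem then gives $\vnorm{\lambda_m}\le\vnorm\chi$.

Let $\chi_P:=\mathcal T_Pk_r$, or $\chi_P:=\Delta$ if $m=r$. By~\eqref{eq.walks},
\[
\vnorm{\chi-\chi_P}\le o(\epsilon^{\ell(P)})+o(1)\vnorm\chi,\qquad\vnorm{\chi_P}=O(\epsilon^{\ell(P)}).
\]
Hence $\vnorm{\chi-\chi_P}=o(\epsilon^{\ell(P)})$. But $\chi_P$ has constant sign, and its mass is at least a positive constant times $\epsilon^{\ell(P)}$. This contradicts $\int e^t\chi=0$ and proves the claim.

\emph{Step 2: the slow modes oscillate.}
For $\tau>\tau_0$, the costates solve the constant-coefficient system
\[
L_g(\dd/\dd\tau)\lambda_g=\sum_{e=(g,h)}J_e\lambda_h.
\]
Two of its characteristic roots, counted with multiplicity, tend to $-1$, and the others tend to $-3$. Let $e^{\mu\tau}(v_0,\dots,v_n)$ be a nonzero solution with $\mu$ near $-1$. For $g\ne m$, the number $L_g(\mu)$ is bounded away from zero, so the equations for $g\ne m$ determine these $v_g$ linearly from $v_m$. It follows that $v_m\ne0$ and
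\[
v_0=v_m\,G_Q(\mu)(1+o(1))\ne0,\qquad
(1+\mu)^2=\sum_{\pi\in\mathcal R_m}G_\pi(\mu)=G_{\mathcal C}(\mu)(1+o(1)).
\]
For real $\mu$, the last expression is negative. Hence the two slow roots are nonreal and conjugate.

By Step 1, the costate has a nonzero component along this pair. Therefore, as $\tau\to\infty$,
\[
\lambda_0(\tau)=\operatorname{Re}(Ce^{\mu\tau})+O(e^{-2\tau})\quad\text{with }C\ne0 .
\]
Thus $\lambda_0$ takes both signs on $(\tau_0,\infty)$, where $z$ is constant. By~\eqref{eq.PMP}, $z$ does not minimize $Y$. All edges have positive weights, so Lemma~\ref{lem.reduce} gives both (b) and (c) in this case.

\paragraph{Case 2: a fork $P_1,P_2$.}
Let the fork split at $v$ and merge at $w$. We call the segment of $P_i$ from $v$ to $w$ its \emph{branch}, and write $B_i$ for the set of interior vertices of the branch. There are no parallel edges, so $B_1\cup B_2\ne\emptyset$.

Set all weights outside $P_1\cup P_2$ to zero, and take $\alpha^g=\gamma^g$ for all $g$. Let $\gamma^r=1$ and $\beta^r=2$. Choose the rates of the other genes larger than $4$ and such that
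\[
\eta(\mu):=\frac{\prod_{g\in B_2}L_g(\mu)}{\prod_{g\in B_1}L_g(\mu)}
\quad\text{satisfies}\quad \eta(-1)\ne1,\quad\eta(-2)\ne\eta(-1).
\]
This is possible because $\eta(-1)$ and $\eta(-2)/\eta(-1)$ are nonconstant rational functions of the rates. The weights on $P_1\cup P_2$, chosen below, will all tend to zero with $\epsilon$.

\emph{Step 1: the switching function.}
Since $r\ne q$, the vertex $r$ has no remaining outgoing edge. Hence $\lambda_r=k_r=2(e^{-\tau}-e^{-2\tau})$. For $\tau>\tau_0$, the other costates solve a constant-coefficient system forced by $\lambda_r$, whose characteristic roots have real parts less than $-3$. Thus, as $\tau\to\infty$,
\begin{align}
\lambda_0(\tau)=2G(-1)e^{-\tau}-2G(-2)e^{-2\tau}+O(e^{-3\tau}),
\label{eq.tail}
\end{align}
where $G$ is the sum of $G_\pi$ over all walks from $0$ to $r$, evaluated at the equilibrium for $z_0$. Splitting these walks at their visits to $0$ gives
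\[
G=\frac{G_{P_1}+G_{P_2}}{1-\Gamma},
\]
where $\Gamma=o(1)$ is the sum over first-return walks at $0$. We will choose the weights so that
\begin{align}
G(-1)\big|_{z_0=\zl}\cdot G(-1)\big|_{z_0=\zu}<0,\qquad G(-2)\ne0\ \text{ for all }z_0\in\Uset .
\label{eq.balance}
\end{align}

These conditions suffice. By~\eqref{eq.tail}, $\lambda_0$ does not vanish identically on $(\tau_0,\infty)$, so~\eqref{eq.PMP} excludes an interior $z_0$ for both minimizers and maximizers. If $G(-1)$ is negative at $\zl$ and positive at $\zu$, then~\eqref{eq.PMP} also excludes both endpoints for a minimizer. With the opposite signs, it excludes both endpoints for a maximizer.

\emph{Step 2: the ratio of the gains.}
Let $x\in[0,2\zu]$ be the equilibrium value of $s^v$. On a branch $v=g_0,\dots,g_l=w$ with weights $\omega_1,\dots,\omega_l$, put $\xi_j:=1+\omega_js^{g_{j-1}}$. For $j<l$ we have $s^{g_j}=\xi_j^{\pm1}$, according to the sign of the edge. Each $\xi_j$ is therefore a function of $x$.

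For $j<l$, put $d_j:=2$ if the $j$th edge is a repression and $d_j:=0$ otherwise. Put $d_l:=1$ if the last edges of the two branches have opposite signs and $d_l:=0$ otherwise. Direct differentiation shows that $|J_{e_j}|=\omega_j\xi_j^{-d_j}$ for $j<l$. The same formula holds for $j=l$, up to a factor common to both branches. Writing $\Pi_i:=\prod_j\omega_j$ and $E_i:=\prod_j\xi_j^{d_j}$ for branch $i$, we obtain, for $\mu\in\{-1,-2\}$,
\[
\varrho(\mu,z_0):=-\frac{G_{P_1}(\mu)}{G_{P_2}(\mu)}=\eta(\mu)\,\frac{\Pi_1}{\Pi_2}\,\frac{E_2(x)}{E_1(x)} .
\]
Here $E_i=1+o(1)$. If all $d_j$ on branch $i$ vanish, then $E_i=1$. Otherwise, let $j$ be the first index with $d_j>0$. All earlier edges are activations, so, uniformly on $[0,2\zu]$,
\begin{align}
\frac{\dd}{\dd x}\log E_i=d_j\,\omega_1\cdots\omega_j\,(1+o(1)).
\label{eq.logder}
\end{align}

\emph{Step 3: the weights.}
Let $\vartheta$ range over a small compact interval around $1/\eta(-1)$ that contains neither $0$ nor $1$. Give the shared edges of $P_1$ and $P_2$ the weight $\epsilon$. We arrange $\Pi_1=\vartheta\epsilon$ and $\Pi_2=\epsilon$ as follows.
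\begin{itemize}
\item If neither branch has a repression before its last edge, use equal weights along each branch. The last edges then have opposite signs, and~\eqref{eq.logder} gives $\frac{\dd}{\dd x}\log(E_2/E_1)=(1-\vartheta+o(1))\epsilon$.
\item Otherwise, choose a branch with such a repression. Give all its edges except the last the weight $1/\log(1/\epsilon)$, and let the last weight supply the required product. Use equal weights along the other branch. Then~\eqref{eq.logder} is at least a power of $1/\log(1/\epsilon)$ on the chosen branch, and is $O(\epsilon^{1/n})$ on the other.
\end{itemize}
In both cases, $E_2/E_1$ is strictly monotone in $x$.

The equilibria for $\zl$ and $\zu$ have different values of $x$. Indeed, $x$ is a strictly monotone function of $s^0$, and $s^0$ determines all gene levels. Equal values of $x$ would thus give equal values of $z_0=s^0/s^q$. It follows that $\varrho(-1,\zl)\ne\varrho(-1,\zu)$.

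Since $\varrho(\mu,z_0)=\vartheta\eta(\mu)(1+o(1))$, the intermediate value theorem provides $\vartheta=1/\eta(-1)+o(1)$ with
\[
\varrho(-1,\zl)\,\varrho(-1,\zu)=1.
\]
The two factors are distinct, so they lie on opposite sides of $1$. Also, $\varrho(-2,z_0)=\eta(-2)/\eta(-1)+o(1)\ne1$ for all $z_0$. This proves~\eqref{eq.balance}. Lemma~\ref{lem.reduce} now gives (b), since every neighborhood of our parameters contains an open set on which all edges have positive weights.

Finally, suppose that $r$ lies on no cycle. Then $\lambda_r=k_r$ and~\eqref{eq.tail} remain valid when the omitted edges receive small positive weights, and~\eqref{eq.balance} persists by continuity. Applying Lemma~\ref{lem.reduce} at these parameters gives (c). \qed

\subsection{Proof of Theorem~\ref{thm.chatter}}

We first present a lemma on differential inequalities. Part (i) uses an energy argument of the kind used to prove compact support for higher-order equations~\cite{bernis}. Part (ii) is a version of the classical parity obstruction at junctions~\cite{mcdanell} that does not assume piecewise analyticity.

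\begin{lemma}\label{lem.fuller}
Let $M\ge1$, and let $\psi,F\in W^{2,\infty}(I)$ satisfy, almost everywhere on an interval $I$,
\begin{align}
|\psi''-F|\le M(|\psi|+|\psi'|),\qquad|F''|\le M,\qquad\psi F''\le-|\psi|/M .
\label{eq.fuller}
\end{align}
Put $\nu:=\max\{|\psi|^{1/4},|\psi'|^{1/3},|F|^{1/2},|F'|\}$.
\begin{enumerate}
\item[(i)] There is $\nu_0>0$, depending only on $M$, such that if $I$ has length $4$ and $\nu\le\nu_0$ on $I$, then $\nu=0$ on the middle half of $I$.
\item[(ii)] If $\nu(\tau_1)=0$, and $\psi\ge0$ or $\psi\le0$ throughout $[\tau_1,\tau_2]\subset I$, then $\psi=0$ on $[\tau_1,\tau_2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We claim that there is an integer $l=l(M)$ with the following property. If $0<\nu(\tau)\le1/l$ and the interval with center $\tau$ and radius $l\nu(\tau)$ lies in $I$, then $\nu\ge2\nu(\tau)$ somewhere in that interval.

Otherwise, for each $l$ take a counterexample $\psi_l,F_l,\tau_l$, let $\nu_l$ be its value of $\nu$ at $\tau_l$, and put
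\[
\Psi_l(t):=\nu_l^{-4}\psi_l(\tau_l+\nu_lt),\qquad\Phi_l(t):=\nu_l^{-2}F_l(\tau_l+\nu_lt),\qquad|t|\le l.
\]
These functions and their first two derivatives are uniformly bounded, and $|\Psi_l''-\Phi_l|\le24M/l$. A subsequence converges locally in $C^1$, with weak-$*$ convergence of the second derivatives. The limits $\Psi,\Phi\in W^{2,\infty}(\mathbb R)$ are not both zero, by the normalization at $t=0$. They satisfy $\Psi''=\Phi$ and $\Psi\Phi''\le-|\Psi|/M$.

The function $\Theta:=\Psi'\Phi-\Psi\Phi'$ is bounded, and
\[
\Theta'=\Phi^2-\Psi\Phi''\ge\Phi^2+|\Psi|/M .
\]
The right-hand side is therefore integrable. It is also uniformly continuous, so $\Phi$ and $\Psi$ tend to zero at $\pm\infty$, and so does $\Theta$. As $\Theta$ is nondecreasing, it vanishes identically. Hence $\Phi=\Psi=0$, a contradiction.

Now let $\nu_0:=1/(2l)$. If $\nu>0$ at a point in the middle half of $I$, apply the claim repeatedly from that point. The value of $\nu$ at least doubles each time, so the sum of the radii used never exceeds $2l\nu_0=1$. The process therefore stays in $I$ and continues indefinitely, contradicting $\nu\le\nu_0$.

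(ii) By symmetry, assume that $\psi\ge0$. Where $\psi>0$, we have $F''<0$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Thus, almost everywhere on $\{\psi=0\}$, we have $\psi'=\psi''=0$, then $F=0$, and then $F'=F''=0$. Hence $F''\le0$ almost everywhere on $[\tau_1,\tau_2]$, which gives $F\le0$ and $\psi''\le M(\psi+|\psi'|)$. The function $\xi:=\psi+\max\{\psi',0\}$ satisfies $\xi'\le(M+1)\xi$ and $\xi(\tau_1)=0$. Gronwall's inequality gives $\xi=0$.
\end{proof}

We now prove the theorem. Let $P_2$ be the path that begins with $a\dashv b$. Let $P_1$ be the other path, and let $\sigma$ be the sign of $P_1$. Neither path uses the edge $q\to a$, so both are paths in $\mathcal G$ that avoid $0$.

\paragraph{Step 1: the parameters.}
Put $\omega:=1/(2\zu)$. Let $\phi(x):=x$ if $a=q$, and $\phi(x):=1$ otherwise. For $z\in\Uset$, the equation $x=1+\omega z\phi(x)$ has a unique solution $x_z\in[1,2]$, which is strictly increasing in $z$. Fix $z_*\in(\zl,\zu)$ with $z_*\ne1$, and put
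\[
x_*:=x_{z_*},\qquad\theta:=(1+x_*)^{-2},\qquad H(x):=\theta-(1+x)^{-2}.
\]
Then $H'>0$, $H(x_*)=0$ and $H(x_1)\ne0$.

Set $\alpha^r=\gamma^r=\epsilon$, and set all other rates equal to $1$. Let $W^+_{aq}=\omega$ and $W^-_{ba}=1$. Choose the other weights on $P_1\cup P_2$ so that they tend to zero with $\epsilon$, and so that the products along $P_1$ and $P_2$ are $\theta\epsilon$ and $\epsilon$. This is possible because $b\ne w$. Give all remaining edges the weight $\epsilon^2$. Finally, allow each parameter to be multiplied by any factor in $(1-\epsilon,1+\epsilon)$. This defines an open set of parameter vectors.

We will first choose a large $T_1$ and then a small $\epsilon$. Terms $o(1)$ tend to zero with $\epsilon$ for fixed $T_1$, uniformly over this open set, over durations $T\le2T_1$, and over schedules. The positive constants $C$ and $c$ may change from line to line, but do not depend on $T_1$ or $\epsilon$.

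We have $f_g\le1+o(1)+(\frac12+o(1))\vnorm s_\infty$. Hence every untreated equilibrium, and every trajectory starting from one, satisfies $s\in[0,3]^n$. Along these trajectories, $|s'|+|s''|\le C$. The equilibrium equations converge in $C^1([0,3]^n)$ to a triangular system with the unique, nondegenerate solution
\[
s^a=x_1,\qquad s^b=\frac1{1+x_1},\qquad s^g=1\quad(g\ne a,b).
\]
So the untreated equilibrium exists, is unique, and depends continuously on the parameters.

Write $x:=s^a$ and $y:=x-x_*$. Along trajectories, $s^g=1+o(1)$ for $g\ne a,b$. Since $b\ne q$, this gives $s^q=\phi(x)+o(1)$. In the remaining time $\tau$, the equation for $a$ becomes
\begin{align}
y''-2y'+(1-p)y=B(z-z_*)+o(1),
\label{eq.y}
\end{align}
where $p:=\omega z\mathbf 1_{a=q}\in[0,\frac12]$ and $B:=\omega\phi(x_*)>0$.

\paragraph{Step 2: the switching function.}
Put $\psi:=\sigma\epsilon^{-2}\lambda_a$. The only edge leaving $0$ is $(0,a)$, so $\lambda_0$ has the sign of $\lambda_a$. By~\eqref{eq.PMP}, every minimizer of the terminal value of $\sigma s^r$ satisfies
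\begin{align}
z=\zl\text{ where }\psi>0,\qquad z=\zu\text{ where }\psi<0,\qquad\psi\,(z-z_*)\le-c|\psi| .
\label{eq.switch}
\end{align}

Apply~\eqref{eq.walks} with $m=a$. Return walks that visit no other gene contribute $(p+o(1))\lambda_a$ to $\chi$. Let $F$ be $\sigma\beta^a\gamma^a\epsilon^{-2}$ times the sum of all other terms. Then
\begin{align}
\psi''+(2+o(1))\psi'+(1-p+o(1))\psi=F,\qquad\psi(0)=\psi'(0)=0 .
\label{eq.psi}
\end{align}
In integrated form, $\psi=k_a*\big((1+o(1))F+(p+o(1))\psi\big)$. Young's inequality gives $\vnorm\psi\le3\vnorm F$ in both $L^2(0,T)$ and $L^\infty(0,T)$.

We estimate $F$ in $W^{2,\infty}(0,T)$. Each of its walks starts with an edge $e=(a,g)$, where $g\ne a$ is a gene. Since $q$ does not activate $g$, the factor $J_e$ is a smooth function of $s$ that does not involve $z$. In $W^{2,\infty}$, its ratio to the weight of $e$ is $\operatorname{sign}(e)+o(1)$ if $g\ne b$, and $-(1+x)^{-2}+o(1)$ if $g=b$. Convolution with $k_g$ maps $L^\infty$ to $W^{2,\infty}$ with norm at most $C$, so the later factors need only be estimated in $L^\infty$. Also, $k_r=\epsilon(1-e^{-\tau}+o(1))$ in $W^{2,\infty}$.

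A walk in $\mathcal P_a$ other than $P_1$ and $P_2$ contains an edge of weight $O(\epsilon^2)$. Together, such walks contribute $o(1)$ to $F$. A return walk through another gene contains an edge of weight $o(1)$, because $b\ne q$. Together, these contribute $o(1)\vnorm\psi_\infty$. The two remaining walks give
\[
F=\theta K_1-\frac{K_2}{(1+x)^2}+o(1)\,(1+\vnorm\psi_\infty)\quad\text{in }W^{2,\infty}(0,T),
\]
where $K_i$ is $1-e^{-\tau}$ convolved with one copy of $\tau e^{-\tau}$ for each interior vertex of $P_i$.

Since $\vnorm\psi_\infty\le3\vnorm F_\infty$, both $\psi$ and $F$ are bounded by $C$ in $W^{2,\infty}$. Each $K_i$ is a gamma distribution function, so $|1-K_i|+|K_i'|+|K_i''|\le Ce^{-\tau/2}$. We conclude that
\begin{align}
F=H(x)+\mathcal E,\qquad|\mathcal E|+|\mathcal E'|+|\mathcal E''|\le Ce^{-\tau/2}+o(1).
\label{eq.F}
\end{align}

\paragraph{Step 3: an integral bound.}
Consider a minimizer of the terminal value of $\sigma s^r$. Multiply~\eqref{eq.psi} by $y$ and~\eqref{eq.y} by $\psi$, subtract, and integrate. By~\eqref{eq.switch},
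\[
\int_0^TFy=\big[y\psi'-\psi y'+2y\psi\big]_0^T+B\int_0^T\psi\,(z-z_*)+o(1)\le C .
\]
We have $yH(x)\ge cy^2$ and $|H(x)|\le C|y|$. Together with~\eqref{eq.F} and the $L^2$ bound on $\psi$, this yields
\begin{align}
\int_0^T(y^2+F^2+\psi^2)\,\dd\tau\le C .
\label{eq.integral}
\end{align}

\paragraph{Step 4: the targets.}
Let $V(T)$ be the minimum terminal value of $\sigma s^r$ for duration $T$. It is nonincreasing in $T$, because one can first wait at the equilibrium with $z=1$.

Suppose that $V(2T_1)=V(T_1)$. Then some minimizer for duration $2T_1$ waits for time $T_1$, so $\int y^2\ge T_1(x_1-x_*)^2/2$. This contradicts~\eqref{eq.integral} when $T_1$ is large. Hence $V(2T_1)<V(T_1)$.

Both values are continuous in the parameters, by Gronwall's inequality. The condition
\[
V(2T_1)<\sigma\target<V(T_1)
\]
therefore defines a nonempty open set of parameters and targets. Such a target is reachable, and its optimal time $T$ lies in $(T_1,2T_1)$. Every time-optimal schedule minimizes the terminal value of $\sigma s^r$. Fix any such schedule.

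\paragraph{Step 5: the singular arc and its entry.}
Let $d>0$, and consider the set
\[
S:=\{\tau\in[T_1/2,T]:|F|+|F'|\le d\}.
\]
On $S$, Equation~\eqref{eq.F} gives $|y|+|y'|\le C(d+e^{-T_1/4})+o(1)$. Differentiating~\eqref{eq.F} twice and using~\eqref{eq.y}, we obtain, almost everywhere on $S$,
\begin{align}
\big|F''-H'(x_*)B\,(z-z_*)\big|\le C(d+e^{-T_1/4})+o(1).
\label{eq.F2}
\end{align}
Fix $d$ small, independently of $T_1$. For large $T_1$ and small $\epsilon$, the right-hand side is less than
\[
\tfrac12H'(x_*)B\min\{z_*-\zl,\ \zu-z_*\}.
\]
By~\eqref{eq.switch}, we then have $\psi F''\le-c|\psi|$ on $S$. In view of~\eqref{eq.psi}, all the inequalities in~\eqref{eq.fuller} hold on $S$, with $M$ independent of $T_1$.

By~\eqref{eq.integral}, some interval $I\subset[T_1/2,T_1]$ of length $4$ satisfies $\int_I(F^2+\psi^2)\le C/T_1$. The second derivatives of $\psi$ and $F$ are bounded by $C$. By interpolation, $\psi,\psi',F,F'$ are therefore uniformly as small as we wish on $I$ when $T_1$ is large. We fix $T_1$ large enough that $I\subset S$ and $\nu\le\nu_0$ on $I$. Lemma~\ref{lem.fuller}(i) shows that $\psi$ vanishes on an interval $[\tau_0,\tau_0+2]\subset I$.

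Let $\tau_1\le T$ be maximal such that $\psi=0$ on $[\tau_0,\tau_1]$. By~\eqref{eq.psi}, $F=0$ there too. Equation~\eqref{eq.F2} then gives $\zl<z<\zu$ almost everywhere on this interval.

At $\tau=T$, the system is at the untreated equilibrium. Hence $|F(T)-H(x_1)|\le Ce^{-T_1/2}+o(1)$, so $F(T)\ne0$ for large $T_1$. Thus $\tau_1<T$. We have $\nu(\tau_1)=0$, and a neighborhood of $\tau_1$ lies in $S$. By Lemma~\ref{lem.fuller}(ii) and the maximality of $\tau_1$, the function $\psi$ takes both signs in every right neighborhood of $\tau_1$. Equation~\eqref{eq.switch} now proves the theorem with $t_1=T-\tau_1$ and $t_2=T-\tau_0$. \qed

\subsection{Proof of Theorem~\ref{thm.spatial}}

Genes that are not reachable from $0$ in $\mathcal G$ form a closed subsystem that does not involve $z$. Let $\mathcal V$ be the set of genes that lie on a walk from $0$ to $r$. A regulator of a gene in $\mathcal V$ belongs either to $\mathcal V$ or to that subsystem.

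For $g\in\mathcal V$, all walks from $0$ to $g$ have the same sign $\sigma_g$, since they can be extended to $r$ in a common way. In particular, $\sigma_r=\sigma$. A regulation of $g\in\mathcal V$ by $p\in\mathcal V$ has sign $\sigma_p\sigma_g$. If $q$ activates $g\in\mathcal V$, then $\sigma_g=1$.

Let $\xi$ be the vector with entries $\sigma_g(\tilde u_i^g-u_i^g)$ and $\sigma_g(\tilde s_i^g-s_i^g)$, for all cells $i$ and all $g\in\mathcal V$. By the mean value theorem,
\[
\dot\xi=M(t)\xi+e(t),\qquad\xi(0)=0.
\]
The sign relations above and $\tilde z\ge z$ give $e\ge0$. They also show that the regulatory entries of $M$ are nonnegative. The remaining off-diagonal entries are $\beta_i^g$, $cA_{ij}$ or zero. The system is therefore essentially nonnegative, and $\xi(t)\ge0$ for all $t$.

Consequently, whenever some schedule is in one of the stated target sets at time $T$, the corresponding constant schedule is in that set at time $T$ as well. \qed

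\subsection{Proof of Proposition~\ref{prop.gap}}

Set all rates of $q$ and $a$ equal to $1$, and let $\beta^r=1$ and $\alpha^r=2\gamma^r$. Take $W^+_{aq}=2W$, $W^+_{rq}=W$ and $W^-_{ra}=1$. We work in forward time and extend $z$ by $1$ to $t<0$. With $k(t)=te^{-t}$, we have $s^q\equiv1$ and
\[
x:=\frac{1+s^a}2=1+Wk*z,\qquad f_r=\frac{1+Wz}{x},\qquad s^r=k_r*f_r .
\]

Consider the periodic schedule that holds $z=0$ for time $2\log W$ and then $z=1$ for time $W^{-1/2}$. While $z=1$, and for large $W$,
\[
k*z\le\int_0^{W^{-1/2}}k+\int_{2\log W}^\infty k\le\frac1{2W}+\frac{1+2\log W}{W^2}\le\frac1W .
\]
Hence $f_r\ge W/2$ during these phases, and the average of $f_r$ over each period is at least $\sqrt W/(4\log W+2)$. Fix $W$ so that this exceeds $K$. Since $f_r$ is bounded and $k_r$ is a probability density, the averages of $s^r$ and $f_r$ over $[0,t]$ differ by a quantity that tends to zero as $t\to\infty$. Thus $s^r$ reaches $K$, for any $\gamma^r>0$.

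An $N$-step schedule has at most $N$ jumps, counting one at $t=0$, and each has size at most $1$. Each jump contributes at most $\int_0^\infty(1+t)e^{-t}\,\dd t=2$ to $\int|z-k*z|$. Since $|f_r-1|\le W|z-k*z|$ and $k_r\le\gamma^r$, we obtain $|s^r-1|\le2NW\gamma^r$. It remains to choose $\gamma^r=1/(2NWK)$. \qed

\subsection{Proof of Proposition~\ref{prop.one}}

We have $R_r\ge1$, with equality when $z=0$. Thus $z\equiv0$ minimizes $s^r$ at all times and is optimal for targets below the initial value.

For a target above the initial value, a time-optimal schedule maximizes the terminal value of $s^r$. Here $\lambda_0$ is a positive multiple of $\lambda_r$. Hence $z=\zu$ where $\lambda_r>0$ and $z=0$ where $\lambda_r<0$, which gives $z\lambda_0\ge0$. Since $\lambda_r(0)=0$ and $\lambda_r'(0)>0$, this inequality is strict for small $\tau>0$. By~\eqref{eq.costate}, for all $\tau>0$,
\[
\lambda_q=k_q*(z\lambda_0)>0,\qquad L_r(\dd/\dd\tau)\lambda_r=J_{(r,q)}\lambda_q<0 .
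\]
Suppose that $\lambda_r$ has two zeros in $(0,T]$, in addition to its zero at $0$. Applying Rolle's theorem first to $e^{\gamma^r\tau}\lambda_r$ and then to $e^{\beta^r\tau}(\lambda_r'+\gamma^r\lambda_r)$ produces a zero of $L_r(\dd/\dd\tau)\lambda_r$ in $(0,T)$, which is impossible. So $\lambda_r$ has at most one zero in $(0,T]$, and the schedule switches at most once. \qed

\end{document}
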